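\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}{P_{\mathrm{mean}}}
\newcommand{\Pc}{P_{\mathrm{class}}}
\newcommand{\Pg}{P_{\mathrm{global}}}

\title{Angle Over Amplitude: A Short Proof of Weak Linear Separation in Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Calder and Lee asserts that contrastive gradient flow weakly separates two classes when the neural kernel is sufficiently aligned with their contrast vector. Its proof imposes a condition on the length of the time window that its statement omits. We show that the statement is false without this condition. With it, we give a short, self-contained proof that keeps all the original constants and yields separation on the entire window. The proof differentiates one scalar, the cosine of the angle between the features and the contrast vector. It also reveals that the window condition can hold only if the classes are separated from the start. The same derivative covers classes that start out mixed: for small initializations, they separate within an explicit time if the alignment exceeds half the bound on the kernel norm and the window lasts that long. The constant one half is sharp.
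\end{abstract}

\section{Introduction}

Contrastive methods such as SimCLR \cite{chen} train a network to give nearby features to augmented views of one sample and distant features to different samples. No labels are used, yet the features often sort the data by class. Calder and Lee \cite{CL} explain this through the neural tangent kernel \cite{jacot}, which they allow to change during training. Their main result \cite[Theorem~2]{CL} says that if the kernel is large enough in the direction of the class contrast, then the signal between two classes exceeds the spread within them before a certain time window closes.

Their argument compares amplitudes. A graph Poincar\'e inequality and a Taylor expansion linearize the loss. A cubic differential inequality is then solved to put a ceiling $\sqrt\eps$ on the norm of the features. A second differential inequality pushes the signal above $\sqrt{\eps/2}$, which leaves too little room for the spread. This last step needs the exact value of the ceiling. The conclusion, however, is unchanged when the features are rescaled, which suggests a question:
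\begin{quote}
\emph{can separation be read off from the direction of the feature vector alone?}
\end{quote}
It can. The classes are weakly separated whenever the feature vector makes an angle of less than $\pi/4$ with the contrast vector, and one derivative controls this angle.

The statement needs one correction first. In its final lines, the proof in \cite{CL} assumes a further inequality, labeled \eqref{H} below, so that the separation time falls inside the window. The printed theorem does not list this inequality. We include it, because without it the theorem has a counterexample. We add no other hypothesis.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\vspace{1mm}
{\bf Contribution:} We prove the separation theorem under the hypotheses its original proof uses, with the same constants and a stronger conclusion (Theorem~\ref{thm:main}). The proof consists of a rough Gr\"onwall bound and one inequality for a cosine. It needs no sharp norm ceiling, no solution of a nonlinear differential inequality, and no auxiliary proposition. The same inequality identifies the alignment threshold above which mixed classes become separated (Theorem~\ref{thm:half} and Proposition~\ref{prop:counter}).
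\vspace{1mm}
\end{minipage}}
\end{center}

The model, the margin and the alignment condition are due to Calder and Lee, and theirs is the only earlier proof we know. Following an angle is the classical way to analyze the power method, including its noisy version \cite{hardt}, and the normalized flow we use is of the type introduced by Oja \cite{oja}. In contrastive learning, Tian \cite{tian} follows the correlation with a leading eigenvector along a nonlinear power iteration. Simon et al.\ \cite{simon} study the selection of leading eigenmodes from a small initialization when the kernel is fixed. Comparing a kernel with a label vector goes back to kernel--target alignment \cite{cristianini}. The gradient formula in the appendix is that of stochastic neighbor embedding \cite{hinton}, whose link to contrastive learning is developed in \cite{hu}.

\medskip
\noindent{\bf Outline:} Section~\ref{sec:model} fixes the model. Section~\ref{sec:dyn} states the hypotheses and proves both separation theorems. Section~\ref{sec:ex} gives the counterexample, along with examples to which the theorems apply. The appendix contains a gradient computation that neither theorem's proof uses.

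\section{Contrastive learning with scalar features}\label{sec:model}

Take $n$ samples, split into two classes of equal size, and $m$ views $x_{i,1},\dots,x_{i,m}$ of each sample. Put $M=nm\ge2$. A model $f(\xi,x)$, continuously differentiable in its parameters $\xi$, gives a feature vector $z\in\R^M$ with entries $z_{i,a}=f(\xi,x_{i,a})$. At temperature $\tau>0$ the loss is
\begin{equation}\label{eq:loss}
\cL(z)=\frac1M\sum_{i,a}\log\bigg(\frac1M\sum_{j,b}e^{-(z_{i,a}-z_{j,b})^2/(2\tau)}\bigg)
+\frac1{nm^2}\sum_{i,a,b}\frac{(z_{i,a}-z_{i,b})^2}{2\tau}.
\end{equation}
When $\xi$ follows the gradient flow of this loss, the chain rule gives
\begin{equation}\label{eq:flow}
\dot z=-K(t)\nabla\cL(z),\qquad K=(D_\xi z)(D_\xi z)^\top\succeq0 .
\end{equation}

Let $\Pm$, $\Pc$ and $\Pg$ be the orthogonal projections that average over the views of a sample, over a class, and over all entries. Let $v$ be the unit vector equal to $M^{-1/2}$ on the first class and $-M^{-1/2}$ on the second, so that $\Pc-\Pg=vv^\top$. The signal, the spread and the margin are
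\[
\alpha=v^\top z,\qquad w=(I-\Pc)z,\qquad \Phi=\alpha-\|w\|.
\]
The classes are \emph{weakly separated} when $\Phi>0$. Since $\alpha^2+\|w\|^2\le\|z\|^2$,
\begin{equation}\label{eq:cone}
\alpha>\|z\|/\sqrt2\quad\Longrightarrow\quad\Phi>0 .
\end{equation}

\section{Kernel dynamics and weak linear separation}\label{sec:dyn}

\subsection{The linearization window}

Define the linearization error by
\[
r(z)=-\tfrac{M\tau}{2}\nabla\cL(z)-(v^\top z)\,v .
\]

\begin{assumption}[Linearization Window]\label{ass}
Let $C_K,C_R,\nu,T_0>0$ and $0<\eps<1$, and set
\[
T_\eps=\min\Big\{T_0,\ \frac{M\tau}{2C_K(2+C_R\nu)}\log\frac1\eps\Big\},\qquad W=[t_*,t_*+T_\eps].
\]
The solution of \eqref{eq:flow} satisfies:
\begin{itemize}
\item[(i)] $\|K(t)\|\le C_K$ for $t\in W$;
\item[(ii)] $\|z(t_*)\|\le\eps$;
\item[(iii)] at each point $z=z(t)$ with $t\in W$ and $\|z\|\le2\sqrt\eps$,
\begin{equation}\label{eq:rem}
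\|r(z)\|\le\frac{C_R}{2}\Big(\nu+\frac{\|z\|^2}{M\tau}\Big)\|z\| .
\end{equation}
\end{itemize}
\end{assumption}

These are the three \emph{hypotheses} that define the window in \cite[Proposition~5]{CL}, started at $t_*$, with the third multiplied by $M\tau/2$. We assume none of that proposition's conclusions, and we drop its requirement $\eps^{3/4}\ll\tau$. In \cite{CL}, $\nu=\sqrt{\eta/\lambda_2}$, where $\lambda_2$ is the spectral gap of an augmentation graph and $\eta$ bounds its Dirichlet form. The graph enters only through this number, so we allow any $\nu>0$.

The next proposition, proved in the appendix, shows that a constant $C_R$ exists and describes its size.

\begin{proposition}[Gradient Near the Origin]\label{prop:grad}
If $\|z\|^2\le\tau$, then
\begin{equation}\label{eq:grad}
\|r(z)-(\Pm-\Pc)z\|\le2\|z\|^3/\tau .
\end{equation}
In particular, \eqref{eq:rem} holds on this ball with $C_R=\max\{2/\nu,4M\}$. Conversely, if $n\ge4$ and \eqref{eq:rem} holds on a whole neighborhood of $0$, then $C_R\nu\ge2$.
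\end{proposition}

The \emph{spectral alignment} is $\delta=\min_{t\in W}v^\top K(t)v$, so $\delta\le C_K$. The trigger condition of \cite[Theorem~2]{CL} is that $\delta>0$ and
\begin{equation}\label{T}\tag{T}
\gamma:=\frac{C_KC_R}{2\delta}\Big(\nu\eps^{1/2}+\frac{M\eps^{3/2}}{\tau}\Big)<\min\Big\{\alpha(t_*),\sqrt{\eps/2}\Big\}.
\end{equation}
The horizon condition, imposed in the last display of its proof, is
\begin{equation}\label{H}\tag{H}
\frac{\sqrt{\eps/2}-\gamma}{\alpha(t_*)-\gamma}\le\exp\Big(\frac{2\delta T_\eps}{M\tau}\Big).
\end{equation}

\begin{remark}[Why (iii) is required only along the trajectory]
Suppose $n\ge4$ and \eqref{eq:rem} is required on a whole neighborhood of $0$. Then Proposition~\ref{prop:grad} gives $\gamma>\sqrt\eps$, contradicting \eqref{T}. On that reading the printed theorem holds, but only because no flow meets its hypotheses. Our form of (iii) is a weaker requirement, and Section~\ref{sec:ex} shows that it is compatible with \eqref{T} and \eqref{H}.
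\end{remark}

\subsection{The angular mechanism for separation}

\begin{theorem}[Weak Linear Separation]\label{thm:main}
Under Assumption~\ref{ass}, \eqref{T} and \eqref{H}, we have $\Phi(t)>0$ for every $t\in W$.
\end{theorem}

The conclusion in \cite{CL} is that $\Phi>0$ on $[T_{\mathrm{sep}},t_*+T_\eps]$ for some $T_{\mathrm{sep}}\in W$. Here every $T_{\mathrm{sep}}\in W$ works. The idea is that the cosine between $z$ and $v$ can lose only a limited amount over the window, and \eqref{H} guarantees that more than $1/\sqrt2$ remains.

\begin{proof}
Use the time $s=2C_K(t-t_*)/(M\tau)$, which maps $W$ onto an interval $[0,S]$, and write $'$ for $d/ds$. Put
\[
A=\frac{K}{C_K},\qquad\theta=\frac{\delta}{C_K},\qquad
\rho=\frac{\theta\gamma}{\sqrt\eps}=\frac{C_R}2\Big(\nu+\frac{M\eps}\tau\Big).
\]
Then $z'=A(\alpha v+r)$, with $\|A\|\le1$ and $0<\theta\le v^\top Av\le1$. From $\gamma<\alpha(t_*)\le\eps$ and the definition of $T_\eps$, we have $\rho<\sqrt\eps\le e^{-S}$.

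\emph{Step 1: the relative error is at most $\rho$.} As long as $\|z\|\le2\sqrt\eps$, (iii) and $M\ge2$ give $\|r\|\le\rho\|z\|$, and hence $\|z'\|\le(1+\rho)\|z\|$. By Gr\"onwall's inequality, $z$ stays nonzero and
\[
\|z\|\le\eps e^{(1+\rho)S}\le\sqrt\eps\,\exp(Se^{-S})\le e^{1/e}\sqrt\eps<2\sqrt\eps .
\]
The level $2\sqrt\eps$ is therefore never reached, and $\|r\|\le\rho\|z\|$ on all of $[0,S]$.

\emph{Step 2: differentiate the cosine.} Let $u=z/\|z\|$, $c=v^\top u$ and $c_0=c(0)>0$. Since $\|v-cu\|=\sqrt{1-c^2}$,
\begin{equation}\label{eq:cos}
c'=(v-cu)^\top A\Big(cv+\frac{r}{\|z\|}\Big)\ \ge\ c\,v^\top Av-c^2\|Av\|-\rho\sqrt{1-c^2}.
\end{equation}
As long as $c\ge0$, this gives $c'\ge-(1-\theta)c-\rho$, and so
\[
c(s)\ \ge\ c_0e^{-(1-\theta)S}-\rho S\ >\ \frac{\alpha(t_*)e^{\theta S}-\gamma(e^{\theta S}-1)}{\sqrt\eps}\ \ge\ \frac1{\sqrt2}.
\]
The middle inequality uses $\alpha(t_*)/\sqrt\eps\le c_0\sqrt\eps\le c_0e^{-S}$ and $e^{\theta S}-1>\theta S$. The last one is \eqref{H} rearranged, because $\theta S=2\delta T_\eps/(M\tau)$. Thus $c$ never reaches $0$, the bound holds on all of $[0,S]$, and \eqref{eq:cone} gives $\Phi>0$.
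\end{proof}

The factor $2$ in Step 1 costs nothing, because the norm is used only to bound the relative error. The amplitude argument has no such slack. Indeed, when $\|z(t_*)\|=\eps$, the solution of the cubic inequality displayed in the proof of \cite[Proposition~5]{CL} slightly exceeds the required ceiling $\sqrt\eps$ at the end of the logarithmic window.

\begin{remark}[If the window estimates are postulated]
One could instead read \cite[Theorem~2]{CL} as assuming the \emph{conclusions} of its window proposition in place of (ii) and (iii). In our units these are $\|z\|\le\sqrt\eps$ and $\|Ar\|\le\frac{C_R}2\big(\nu+\frac{\eps}{M\tau}\big)\sqrt\eps$, and the latter bound is less than $\theta\gamma$. Only the last step of Calder and Lee's argument then remains, and we record it for completeness. We have $\alpha'>\theta(\alpha-\gamma)$, so \eqref{H} gives $\alpha>\sqrt{\eps/2}\ge\|z\|/\sqrt2$ on a final subinterval of $W$. There \eqref{eq:cone} applies.
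\end{remark}

\subsection{The spectral threshold for emergence}

Theorem~\ref{thm:main} includes the time $t=t_*$. Under Assumption~\ref{ass} and \eqref{T}, condition \eqref{H} can therefore hold only for classes that are already weakly separated. To see separation emerge, we discard \eqref{H} and keep the quadratic term in \eqref{eq:cos}. Write $\log_+x=\max\{\log x,0\}$.

\begin{theorem}[Emergence Above One Half]\label{thm:half}
Suppose Assumption~\ref{ass} and \eqref{T} hold, and that
\[
\theta=\frac\delta{C_K}>\frac1{2(1-\sqrt\eps)^2},\qquad\text{that is,}\qquad k:=\theta(1-\sqrt\eps)-\sqrt{\theta/2}>0 .
\]
Then $\Phi(t)>0$ for every $t\in W$ with
\[
t>t_*+\frac{M\tau}{2C_Kk}\log_+\frac{\|z(t_*)\|}{\sqrt2\,\alpha(t_*)} .
\]
\end{theorem}

Fix $\theta>1/2$, the initial angle, $M$, $\tau$ and $C_K$. As $\eps\to0$ this waiting time stays bounded, whereas $T_\eps$ grows like $\log(1/\eps)$ unless $T_0$ cuts it short.

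\begin{proof}
Step 1 and \eqref{eq:cos} did not use \eqref{H}. Let $d=v^\top Av\ge\theta$. Since $0\preceq A\preceq I$, we have $\|Av\|^2\le d$. Since $\gamma<\alpha(t_*)\le\eps c_0$, we have $\rho<\theta\sqrt\eps\,c_0$.

Suppose $c$ lies in $J=[\min\{c_0,1/\sqrt2\},\,1/\sqrt2]$. Then $c_0\sqrt{1-c^2}\le c$, because either $c\ge c_0$ or $c=1/\sqrt2$. The function $d\mapsto d-\sqrt{d/2}$ increases for $d\ge1/2$, so \eqref{eq:cos} yields
\[
c'\ge c\big(d-\sqrt{d/2}-\theta\sqrt\eps\big)\ge kc>0 .
\]
Hence $c$ crosses levels in $J$ only upward, and $c(s)\ge c_0e^{ks}$ until it passes $1/\sqrt2$. It follows that $c(s)>1/\sqrt2$ for all $s\in[0,S]$ with $s>k^{-1}\log_+\big(1/(\sqrt2c_0)\big)$. Now apply \eqref{eq:cone}.
\end{proof}

\section{Examples}\label{sec:ex}

All the examples are exact gradient flows of \eqref{eq:loss}. Fix an even $n$, $m=2$, $\tau>0$ and $\nu>0$, and take any data with distinct views. In particular, $\nu$ may come from any augmentation graph allowed in \cite{CL}. We use models $f(\xi,x)=\xi^\top\varphi(x)$, in which only the last layer is trained, and prescribe $\varphi$ on the views.

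Let $h_{i,a}=(-1)^a/\sqrt M$. This is a unit vector orthogonal to $v$, and $\Pm h=\Pc h=0$. Thus $\Pm-\Pc$ vanishes on the plane $V=\operatorname{span}\{v,h\}$. For $\eps\le\tau/4$, Proposition~\ref{prop:grad} gives $\|r(z)\|\le(8\eps/\tau)\|z\|$ whenever $z\in V$ and $\|z\|\le2\sqrt\eps$. Every trajectory in $V$ therefore satisfies (iii) with
\begin{equation}\label{eq:CR}
C_R=\frac{16\eps}{\nu\tau},\qquad\text{and then}\qquad
\gamma=\frac{8\eps^{3/2}}{\theta\tau}\Big(1+\frac{M\eps}{\nu\tau}\Big)=O(\eps^{3/2})
\end{equation}
for fixed $\theta=\delta/C_K$. The flows below exist for all time, since $\nabla\cL$ is smooth and grows at most linearly by \eqref{eq:lap}.

\subsection{The trigger condition alone does not suffice}

\begin{proposition}[Failure at and Below One Half]\label{prop:counter}
Fix $\theta\in(0,1/2]$. For all sufficiently small $\eps$ there is a flow with $\delta/C_K=\theta$ that satisfies Assumption~\ref{ass} and \eqref{T} for every $T_0>0$, and has $\Phi(t)\le0$ for all $t\ge t_*$.
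\end{proposition}

\begin{proof}
Let $q=\sqrt\theta\,v+\sqrt{1-\theta}\,h$. Take a single parameter $\xi$, with $\varphi(x_{i,a})=q_{i,a}$ and $\xi(t_*)=\eps$. Then $z=\xi q\in V$ and $K=qq^\top$, so we may take $C_K=1$, and $\delta=\theta$. Since $\alpha(t_*)=\sqrt\theta\,\eps$, \eqref{eq:CR} gives \eqref{T} for small $\eps$. At all times,
\[
\Phi=\sqrt\theta\,\xi-\sqrt{1-\theta}\,|\xi|\le0 .\qedhere
\]
\end{proof}

By Step 1 this flow has $\|z\|<2\sqrt\eps$ on $W$, so \eqref{eq:rem} holds throughout the window. For $n=2$ it holds on the whole ball of radius $2\sqrt\eps$, because then $\Pm=\Pc$. Also $\eps^{3/4}\ll\tau$, since $\tau$ is fixed. Thus \cite[Theorem~2]{CL} fails without \eqref{H}, however large $T_0$ is. The example also shows that the limiting threshold $1/2$ in Theorem~\ref{thm:half} cannot be lowered.

\subsection{Both theorems have nonempty hypotheses}

Take two parameters, with $\varphi(x_{i,a})=(v_{i,a},h_{i,a})$. Then $z\in V$, $K=vv^\top+hh^\top$ and $C_K=\delta=1$. Use \eqref{eq:CR}, and choose $T_0$ large enough that it does not shorten the window. As $\eps\to0$, the right side of \eqref{H} is $(1+o(1))\eps^{-1/2}$.

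If $z(t_*)=\eps(4v+3h)/5$, the left side of \eqref{H} is $\big(\frac5{4\sqrt2}+o(1)\big)\eps^{-1/2}$. Both \eqref{T} and \eqref{H} then hold for small $\eps$, and Theorem~\ref{thm:main} applies.

If $z(t_*)=\eps(3v+4h)/5$, then \eqref{T} still holds, but $\Phi(t_*)=-\eps/5<0$. Theorem~\ref{thm:half} gives separation after a bounded time, which lies inside the window for small $\eps$.

\section{Conclusion and Future Work}

The cosine inequality \eqref{eq:cos} proves the separation theorem of Calder and Lee under the hypotheses its original proof uses. It also locates the threshold for emergence at $\delta/C_K=1/2$. The inequality is valid in any real Hilbert space, so it applies to a continuum flow once a bound $\|r\|\le\rho\|z\|$ is known there. We have not addressed the mean-field limit itself.

Condition \eqref{T} remains restrictive. It forces $\rho<\sqrt\eps$, so by \eqref{eq:grad}, for small $\eps$, the sample means must already be close to their class means relative to $\|z\|$. Weakening this requirement is a natural next problem, as is the question raised in \cite{CL} of why training aligns the kernel at all.

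\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:grad}}

\begin{proof}
Index the $M$ views by $j$ and $l$, and set
\[
p_{jl}=\frac{e^{-(z_j-z_l)^2/(2\tau)}}{\sum_{l'}e^{-(z_j-z_{l'})^2/(2\tau)}},\qquad
(\Delta y)_j=\sum_l\frac{p_{jl}+p_{lj}}2\,(y_j-y_l).
\]
The second term of \eqref{eq:loss} equals $\|(I-\Pm)z\|^2/(M\tau)$. Differentiating both terms gives
\begin{equation}\label{eq:lap}
-\tfrac{M\tau}2\nabla\cL(z)=\Delta z-(I-\Pm)z .
\end{equation}
Hence $r(z)-(\Pm-\Pc)z=(\Delta-\Delta_0)z$, where $\Delta_0=I-\Pg$ is the graph Laplacian with all weights equal to $1/M$.

Let $\beta=\|z\|^2/\tau\le1$. Since $(z_j-z_l)^2\le2\|z\|^2$, we have $e^{-\beta}\le Mp_{jl}\le e^\beta$, and so $|p_{jl}-1/M|\le2\beta/M$. For every $y$ it follows that
\[
|y^\top(\Delta-\Delta_0)y|\le\frac{\beta}{M}\sum_{j,l}(y_j-y_l)^2\le2\beta\|y\|^2 .
\]
The matrix $\Delta-\Delta_0$ is symmetric, so its norm is at most $2\beta$. This proves \eqref{eq:grad}.

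The matrix $\Pm-\Pc$ is an orthogonal projection of rank $n-2$. Thus $\|r(z)\|\le\|z\|+2\|z\|^3/\tau$, which gives \eqref{eq:rem} with the stated $C_R$. If $n\ge4$, let $z\to0$ through nonzero vectors in the range of this projection. Then $\|r(z)\|/\|z\|\to1$, and \eqref{eq:rem} forces $C_R\nu\ge2$.
\end{proof}

\end{document}
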